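# How Many Episodes Does a Pure Nash Equilibrium Cost with Many Players and Many States?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash coordinate ascent (Song, Mei and Bai, 2021) learns a pure $\varepsilon$-Nash equilibrium of an $m$-player Markov cooperative game in $\widetilde O(H^4S\sum_iA_i/\varepsilon^3)$ episodes for small $\varepsilon$. Here $H$ is the horizon, $S$ the number of states, and $A_i$ the number of actions of player $i$. The accompanying lower bound is $\Omega(H^2\sum_iA_i/\varepsilon^2)$. We close this gap for games with many players and many states.

First, we prove a lower bound of $\Omega(H^3S\sum_iA_i/\varepsilon^2)$, so the product of $S$ and $\sum_iA_i$ is unavoidable. Second, we give an algorithm for every Markov potential game with potential range $\Phi_{\max}$ whose sample complexity has leading term $\widetilde O((H+\Phi_{\max})H^2S\sum_iA_i/\varepsilon^2)$. Its terms of higher order in $1/\varepsilon$ contain $S$ or $\sum_iA_i$, but never both. For cooperative games with small $\varepsilon$ and polynomially large $S$ and $m$, the minimax sample complexity is therefore $\widetilde\Theta(H^3S\sum_iA_i/\varepsilon^2)$. This is the cost of learning a single best response for each player.

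## 1 Introduction

Markov potential games (MPGs) are a class of many-player games in which Nash equilibria can be learned without enumerating the joint actions. They contain all cooperative games, and they always have pure equilibria.

The standard way to learn a pure equilibrium is to iterate best responses. The Nash-CA algorithm of Song, Mei and Bai (2021) learns a best response for each player, lets one player move, and repeats $O(\Phi_{\max}/\varepsilon)$ times. It uses
$$\widetilde O\Big(\frac{\Phi_{\max}H^3S\sum_iA_i}{\varepsilon^3}+\frac{\Phi_{\max}H^3S^2\sum_iA_i}{\varepsilon^2}\Big)$$
episodes. The same paper proves a lower bound of $\Omega(H^2\sum_iA_i/\varepsilon^2)$ and leaves the gap open. Its authors also describe an obstacle to putting $S$ and $\sum_iA_i$ into one lower bound: mistakes at different states may benefit different players, whereas the Nash gap counts the gain of one player only. This leaves the following question.

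> **Question:** Must the cost of learning a pure Nash equilibrium grow with the product $S\sum_iA_i$, and if so, with what coefficient?

We show that it must, and that for cooperative games and small $\varepsilon$ the coefficient is $H^3/\varepsilon^2$ up to logarithms.

- We prove that $\Omega(H^3S\sum_iA_i/\varepsilon^2)$ episodes are necessary in cooperative games when $H\ge4\log_2S$ (Section 3). The action counts $A_i\ge2$ are arbitrary.

- We design an algorithm, Nash-Reset, in which the coefficient of $S\sum_iA_i$ is $\widetilde O((H+\Phi_{\max})H^2/\varepsilon^2+H^7/\varepsilon)$ (Section 4). It learns from ordinary episodes and needs no coverage or gap assumption. In large cooperative games it improves on Nash-CA by a factor of at least $H/\varepsilon$, and matches our lower bound in all of $H,S,m,A_i,\varepsilon$.

- Technically, the algorithm does not follow improving moves until none remain. It shows that deviations which are expensive to find depend on a rarely visited set of states. It then disables them by resetting the policy there to a joint action whose deviations have already been measured.

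### 1.1 Related work

**Markov potential games.** Policy gradient methods have polynomial sample complexity under bounded distribution mismatch (Leonardos et al., 2021; Zhang, Ren and Li, 2021; Ding et al., 2022). Cui, Zhang and Du (2023) extend Nash-CA to linear function approximation and keep its $\varepsilon^{-3}$ rate. Xiong and Singh (2026) obtain an $\varepsilon^{-11/4}$ rate for mixed equilibria of cooperative games under a suboptimality-gap assumption. Liu et al. (2021) obtain $\varepsilon^{-2}$ for general-sum games at the price of a factor $\prod_iA_i$. We know of no earlier bound for pure equilibria in which the product $S\sum_iA_i$ enters at order $\varepsilon^{-2}$ only.

**Lower bounds.** The single-agent bound is $\Omega(H^3SA/\varepsilon^2)$ (Domingues et al., 2021). Song, Mei and Bai (2021) obtain their factor $\sum_iA_i$, for equal even action counts, from Hamming codes. Our hard instance combines these two constructions. The new ingredient is that every player can control the route through the game on her own.

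**Single-agent tools.** We use the MVP regret bound of Zhang, Chen, Lee and Du (2023) as a black box. We also borrow the following ideas:

- known and unknown states (Kearns and Singh, 2002);
- Q-learning in stages (Zhang, Zhou and Ji, 2020);
- the total variance argument (Azar, Munos and Kappen, 2013);
- the use of one data set to fix the sample sizes in another (Li et al., 2024).

Our argument for reusing data is in the spirit of leave-one-out analyses (Agarwal, Kakade and Yang, 2020) and of holdout reuse (Dwork et al., 2015).

## 2 Preliminaries

**Markov potential games.** We consider episodic games with step-dependent transitions, deterministic rewards $r_i\in[0,1]$, and $A_i\ge2$ actions for player $i$. Write $A_\Sigma=\sum_iA_i$ and $A_{\max}=\max_iA_i$. A *node* is a pair $x=(h,s)$ of a step and a state. Every episode starts at the node $x_1$.

For a function $W$ on nodes, taken to be zero at step $H+1$, let $PW(x,a)$ and $\mathbb VW(x,a)$ be the mean and variance of $W$ at the next node after joint action $a$. Put $\mathcal T_iW=r_i+PW$.

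We write $V_i^\pi(x)$ and $Q_i^\pi(x,a)$ for the value functions of player $i$, and abbreviate $V_i^\pi(x_1)$ to $V_i^\pi$. Following Song, Mei and Bai (2021), the game is an MPG if some function $\Phi$ from Markov product policies to $[0,\Phi_{\max}]$ satisfies
$$V_i^\pi-V_i^{\pi'}=\Phi(\pi)-\Phi(\pi')$$
whenever $\pi$ and $\pi'$ differ only in the policy of player $i$. In a *cooperative* game all rewards are equal, and one can take $\Phi_{\max}=H$.

**Pure equilibria.** A pure policy $\pi$ assigns a joint action to each node. It is an $\varepsilon$-Nash equilibrium if no player can raise her value by more than $\varepsilon$ by deviating alone. It suffices to consider pure deviations. Let $d^\pi(x)$ be the probability that $\pi$ visits $x$, and let $d^\pi(U)=\sum_{x\in U}d^\pi(x)$.

**Resets.** Let $o=(1,\dots,1)$ be the *default* joint action. Let $N_i(a)$ be the set of the $A_i$ joint actions that agree with $a$ outside coordinate $i$. The policy $\pi^U$ plays $o$ on the set of nodes $U$ and follows $\pi$ elsewhere.

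We often use the following **coupling fact**. Two policies that agree outside $U$ can be coupled until they first hit $U$. They therefore hit $U$ with the same probability $q$, their values differ by at most $Hq$, and their laws at any step differ by at most $q$ in total variation.

**Learning setting.** The learner chooses the joint actions in each episode and observes the states and all rewards. It knows $\Phi_{\max}$. We assume $\varepsilon\le\min\{H,\Phi_{\max}\}$, since otherwise every policy is an $\varepsilon$-Nash equilibrium.

## 3 A Lower Bound Proportional to $S\sum_iA_i$

**Theorem 1 (Lower bound for pure Nash equilibria).** *Let $S\ge8$, $H\ge4\log_2S$ and $0<\varepsilon\le H/24$. Suppose an algorithm plays $K$ episodes and outputs a pure $\varepsilon$-Nash equilibrium with probability at least $2/3$ in every cooperative game of these dimensions. Then*
$$K\ \ge\ 10^{-6}\,\frac{H^3S\sum_iA_i}{\varepsilon^2}.$$
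*This holds even if the algorithm need only succeed in games whose potential has range $2\varepsilon$.*

**Overview of techniques.** The parity of the joint action steers the episode to one of $\Omega(HS)$ leaves. Any player can flip this parity, so against pure opponents she can reach any leaf with probability one.

At a leaf, a syndrome map gives the joint action one of $\Omega(A_\Sigma)$ labels. From any joint action, every label can be reached by some player's deviation. One pair of a leaf and a label is slightly better than the rest. Whichever player can produce that label can also steer to that leaf. Thus a mistake at one state is already worth $2\varepsilon$ to a single player, which removes the obstacle described in the introduction. The proof is in Appendix A.

## 4 Learning Pure Nash Equilibria at the Optimal Rate

### 4.1 Algorithm description

Let $p$ be the failure probability, $\Gamma=H(H+\Phi_{\max})/\varepsilon$, and $\iota=C\log(mA_{\max}S\Gamma/p)$. The letter $C$ denotes sufficiently large absolute constants. Set
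$$\delta=\frac{\varepsilon}{20},\quad \eta=\frac\delta H,\quad \beta=\frac\delta{H^2},\quad L=\Big\lfloor\frac{2\Phi_{\max}}\delta\Big\rfloor+1,\quad \gamma=\frac{\delta^2}{H^5L},\quad J=\Big\lceil\frac{\Phi_{\max}}\gamma\Big\rceil+1,$$
$$\theta_0=\frac{\gamma}{4JH^3S},\quad \theta_1=\frac\beta{4HS},\quad n_0=\lceil CH^4\iota\rceil,\quad \tau=\frac{C\iota}\beta .$$
The accuracy guarantees in this section hold with high probability. Appendix B.1 makes this precise.

**Adopting a policy.** The routine $\mathrm{Adopt}(\mu)$ runs the pure policy $\mu$ for $O(\iota/\theta_0)$ episodes. This gives frequencies with $|\hat d(x)-d^\mu(x)|\le\frac12\max\{d^\mu(x),\theta_0\}$. Let $X_j=\{x:\hat d(x)\ge2\theta_j\}$ for $j=0,1$. Then $X_1\subseteq X_0$, and
$$d^\mu\ge\theta_j\text{ on }X_j,\qquad \tfrac12d^\mu\le\hat d\le\tfrac32d^\mu\text{ on }X_0,\qquad d^\mu(X_0^c)\le\frac\gamma{JH^2},\qquad d^\mu(X_1^c)\le\beta. \tag{1}$$

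The *current policy* becomes $\sigma=\mu^{X_0^c}$. We compute estimates $\hat V_i$ of all $V_i^\sigma$ to accuracy $\gamma$. Samples at nodes of $X_0$ are collected one step $h$ at a time: follow $\mu$ to step $h$, and serve a pending request at the node reached.

The routine also identifies nodes at which a reset changes a player's value and the potential by different amounts. For $x\in X_0$, let $o=a^0,\dots,a^k=\sigma(x)$ be a shortest path whose $l$-th move changes one coordinate $j_l$. Define
$$\kappa_i(x)=\sum_{l=1}^k\Big[(Q^\sigma_{j_l}-Q_i^\sigma)(x,a^{l-1})-(Q^\sigma_{j_l}-Q^\sigma_i)(x,a^l)\Big],$$
and set $\kappa_i=0$ outside $X_0$. Estimate each $\kappa_i(x)$ to accuracy $\gamma/H$ by rollouts, and let $F_i=\{x\in X_0:|\hat\kappa_i(x)|>\gamma/H\}$. In a cooperative game $F_i$ is empty.

**Deviation MDPs.** Let $\mathcal M_i$ be the MDP with reward $r_i$ whose action set at $x$ is
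$$N_i(\sigma(x))\cup N_i(o)\ \text{ if }x\notin F_i,\qquad N_i(\sigma(x))\ \text{ if }x\in F_i .$$
Let $V_i^+$ be its optimal value function, and let $g_i=V_i^+(x_1)-V_i^\sigma\ge0$. Lemma B.2 provides two routines on $\mathcal M_i$.

- $\mathrm{Test}(i,\alpha)$ uses $\widetilde O(H^3SA_i/\alpha^2)$ episodes. It returns a number $\hat g_i$ and a pure policy $\nu$ of $\mathcal M_i$ with $|\hat g_i-g_i|\le\alpha$ and $V_i^\nu-V_i^\sigma\ge\hat g_i-\alpha$.
- $\mathrm{Reach}(i,D)$ uses $\widetilde O(HSA_i/\eta)$ episodes. It either returns a pure policy that hits the set $D$ with probability at least $\eta/8$, or certifies that no policy of $\mathcal M_i$ hits $D$ with probability above $\eta$.

**Covering the nodes.** We keep a list $\Psi$ of policies and counters $c(x)$, initially empty and zero. The *unknown* nodes are $D=\{x:c(x)<4n_0\}$. The routine $\mathrm{Cover}$ takes each player $i$ in turn. As long as $\mathrm{Reach}(i,D)$ returns a policy, it appends that policy to $\Psi$, runs it once, and increments $c$ at the visited nodes.

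**Tables.** Each player has a private *table*, which is kept from round to round. For each node $x$ and each $a\in N_i(o)$, it holds a counter $c_i(x,a)$ and two lists of samples, called coarse and fine. A sample consists of the reward and the next node. The routine $\mathrm{Update}(i)$ has two parts.

1. For each policy of $\Psi$ not yet used by this table, each step $h$ and each $a\in N_i(o)$, follow the policy to step $h$ and play $a$. Add that sample to the corresponding coarse list.
2. Run the Q-learning algorithm of Lemma C.1 from scratch on $\mathcal M_i$, until its optimistic value at $x_1$ is at most $\delta$. Its reward is
$$u_i(x,a)=\min\{1/H,\ \tau/c_i(x,a)\}\ \text{ for }a\in N_i(o),\qquad u_i(x,a)=0\ \text{ otherwise},$$
where $\tau/0=\infty$. After each of its episodes, increment $c_i$ at the visited pairs. Then run the same policy a second time, and add the samples of this second run to the fine lists.

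**Pessimistic values.** In each round, draw $O(H^4\iota/\gamma^2)$ fresh samples of $(x,\sigma(x))$ for every $x\in X_0$. These are shared by all players. Going backward in $h$, let $W_i(x)$ be the maximum of $0$ and the following lower confidence bounds (Fact B.3) on $\mathcal T_iW_i(x,a)$:

- for $a=\sigma(x)$ and $x\in X_0$, the bound from the shared samples;
- for $a\in N_i(o)$ and $x\notin F_i\cup D$, the bound from the first $n_0$ coarse samples;
- for $a\in N_i(o)$, $x\notin F_i$ and $c_i(x,a)\ge\tau$, the bound from the first $\lceil c_i(x,a)/4\rceil$ fine samples.

**Probes.** Let
$$e_i(x)=\max_{a\in N_i(\sigma(x))}\mathcal T_iW_i(x,a)-W_i(x).$$
To *probe* $(i,x)$ is to compute an estimate $\hat e_i(x)$ of accuracy $\eta$, using $n_1=O(H^2\iota/\eta^2)$ fresh samples of each action in $N_i(\sigma(x))$.

---

**Algorithm 1: Nash-Reset**

Adopt the policy that always plays $o$. Then repeat the following *round*.

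1. **Ascend.** Draw $t$ uniformly from $\{0,\dots,J-1\}$. Repeat $t$ times: draw a player $i$ with probability $A_i/A_\Sigma$, run $\mathrm{Test}(i,\gamma)$, and adopt the returned policy if $\hat g_i>5\gamma$.
2. **Estimate.** Run $\mathrm{Cover}$, then $\mathrm{Update}(i)$ for all $i$. Compute all $W_i$.
3. **Screen.** Probe each $(i,x)\in[m]\times X_1$ independently with probability $\omega(x)=\min\{1,2\iota\hat d(x)/\beta\}$. Player $i$ is a *suspect* if one of her probes gives $\hat e_i(x)>2\eta$, or if $W_i(x_1)>\hat V_i+4\delta$.
4. **Move.** Run $\mathrm{Test}(i,\delta)$ for every suspect. If none has $\hat g_i>2\delta$, leave the loop. Otherwise *select* the least such $i$, adopt her policy, and erase her table.

**Finish.** Run $\mathrm{Test}(i,\delta)$ for all players and let $I=\{i:\hat g_i>4\delta\}$. Probe all of $I\times X_1$. Output $\sigma^U$, where
$$U=X_1^c\cup\{x\in X_1:\hat e_i(x)>4\eta\text{ for some }i\in I\}.$$

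---

### 4.2 Overview of techniques

Testing every player once already costs as much as the lower bound. Yet the ascent may take $\Phi_{\max}/\varepsilon$ moves, and each move may change the policy at every node. Three ideas let us test all players only once.

**Resetting the policy.** Consider the nodes at which some player with a large gain has a large value of $e_i$. If the current policy visits these nodes often, random probes find such a player. The number of probes per player does not depend on $S$.

If it visits them rarely, resetting them to $o$ barely changes anyone's value. A deviator may still steer to them with probability one. However, she then faces $o$, and her table already accounts for all deviations from $o$.

**Keeping the suspects few.** A positive probe need not indicate a large gain, so suspects must be tested. The Ascend step makes the gain of an *average* player $O(\gamma)$, at a cost that depends on $m$ only logarithmically. As a result, an average player is a suspect $\widetilde O(1)$ times in the entire run.

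**Reusing the tables.** The same samples are evaluated against adaptively chosen value functions. A union bound over these functions would lose a factor $S$. We avoid it because a player's samples cannot affect the sequence of policies until she is selected, and at that point her table is erased.

Exploration must still be repeated in every round, since a move can open new parts of the game. It only has to certify that a nonnegative quantity is small, so its repeated cost is of order $1/\varepsilon$ per round.

### 4.3 Theoretical guarantee

**Theorem 2 (Sample complexity of Nash-Reset).** *There is an absolute constant $c_0$ with the following property. In every MPG, Algorithm 1 with the restart rule of Appendix B.6 outputs a pure $\varepsilon$-Nash equilibrium with probability at least $1-p$, using*
$$\widetilde O\left(\frac{(H+\Phi_{\max})H^2S\sum_iA_i}{\varepsilon^2}+\frac{H^7S\sum_iA_i}{\varepsilon}+\frac{\Phi_{\max}H^7\sum_iA_i}{\varepsilon^4}+S^2A_{\max}\Gamma^{c_0}\right)$$
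*episodes. Here $\widetilde O$ hides powers of $\iota$.*

Comparing the four terms and applying Theorem 1 gives the following.

**Corollary 3 (Minimax rate in large games).** *Suppose that*
$$H\ge4\log_2S\ge12,\qquad \varepsilon\le H^{-4},\qquad S\ge H^5/\varepsilon^2,\qquad A_\Sigma/A_{\max}\ge S\,(2H^2/\varepsilon)^{c_0}.$$
*Then the minimax number of episodes needed to learn a pure $\varepsilon$-Nash equilibrium is $\widetilde\Theta(H^3S\sum_iA_i/\varepsilon^2)$. This holds for cooperative games, and for MPGs with any given $\Phi_{\max}\in[2\varepsilon,H]$.*

**Discussions.** For equal action counts, $A_\Sigma/A_{\max}=m$. The conditions hold, for example, when $H$ is large, $\varepsilon=H^{-4}$, $S=H^{13}$, and $m$ is a large enough power of $H$. In this regime the number of improving moves has no effect on the leading term. In particular, Theorem 1 cannot be strengthened to a general lower bound of $S\sum_iA_i/\varepsilon^{2+c}$ for any $c>0$.

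We have not optimized the last three terms of Theorem 2, and $c_0$ is large. Our results do not determine the complexity when $S$ or $m$ is small. For $\Phi_{\max}>H$, the leading term exceeds the lower bound by a factor of order $\Phi_{\max}/H$. Theorem 1 applies to pure equilibria only. The proof of Theorem 2 is in Appendix B.

## 5 Conclusion

Learning a pure Nash equilibrium requires a number of episodes proportional to the number of states times the total number of actions. In large cooperative games, $\widetilde\Theta(H^3S\sum_iA_i/\varepsilon^2)$ episodes are necessary and sufficient. It remains to find the smallest $S$ and $m$ at which this rate holds, and to decide whether $\Phi_{\max}$ must appear in the leading term when it exceeds $H$.

## References

- A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
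- Q. Cui, K. Zhang, S. Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. COLT, 2023.
- D. Ding, C.-Y. Wei, K. Zhang, M. Jovanović. Independent policy gradient for large-scale Markov potential games. ICML, 2022.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
- S. Leonardos, W. Overman, I. Panageas, G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969, 2021.
- G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics, 2024.
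- Q. Liu, T. Yu, Y. Bai, C. Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML, 2021.
- A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
- D. Monderer, L. Shapley. Potential games. Games and Economic Behavior, 1996.
- Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.
- N. Xiong, A. Singh. Cooperative multi-agent RL with communication constraints. arXiv:2601.12518, 2026.
- R. Zhang, Z. Ren, N. Li. Gradient play in stochastic games: stationary points, convergence, and sample complexity. arXiv:2106.00198, 2021.
- Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, 2023 (revised April 2025).
- Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.

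## A Proofs for Section 3

We first extend the Hamming syndrome to unequal alphabets.

**Lemma A.1 (Labels).** *There are $k\ge0$ with $2^k\ge A_\Sigma/8$ and a map $f$ from joint actions to $\mathbb F_2^k$ with the following property. For every joint action $a$ and every $z\in\mathbb F_2^k$, some $i$ and some $a'\in N_i(a)$ satisfy $f(a')=z$.*

*Proof.* Let $b_i$ be the largest power of two with $b_i\le A_i/2$, and let $2^k$ be the largest power of two with $2^k\le\sum_ib_i$. Then $b_i>A_i/4$ and $2^k>A_\Sigma/8$.

Starting from $0$, place consecutive integer intervals of lengths $b_i$, longest first. Each starts at a multiple of its length, and each $b_i$ divides $2^k$. Hence the intervals that start before $2^k$ partition $\{0,\dots,2^k-1\}$. Identify this set with $\mathbb F_2^k$ by binary expansion.

Each of these intervals is a coset of a subspace, so its linear span $Z_i$ has at most $2b_i\le A_i$ elements. Put $Z_i=\{0\}$ for the remaining players. Choose surjections $f_i:[A_i]\to Z_i$ and let $f(a)=\sum_if_i(a_i)$.

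The subspaces $Z_i$ cover $\mathbb F_2^k$, so $z-f(a)\in Z_i$ for some $i$. Choose $a_i'$ with $f_i(a_i')=f_i(a_i)+z-f(a)$. ∎

### Proof of Theorem 1

**States.** Let $n=2^d$ be the largest power of two with $2n+2\le S$. Then $n\ge\max\{2,S/8\}$ and $d\le H/4-1$. The states are an initial state $w$, a complete binary tree with $n$ leaves, and two absorbing states $+$ and $-$. Any other states are unreachable. Put
$$H_1=\lfloor H/4\rfloor,\qquad H_2=\lfloor H/2\rfloor,\qquad \rho=2\varepsilon/H_2\le1/4.$$

**Transitions.** At steps $h<H_1$, the game stays at $w$ if $\sum_ia_i$ is even and moves to the root otherwise. At step $H_1$ it moves from $w$ to the root regardless. At an internal vertex, the parity of $\sum_ia_i$ chooses the child. Thus every episode visits exactly one of $H_1n$ leaf nodes, each given by a leaf and an arrival step.

An *arm* is a pair $(x,z)$ of a leaf node and a label. It is played when a joint action $a$ with $f(a)=z$ is taken at $x$. The number of arms is
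$$N=H_1n2^k\ge\max\{6,\ HSA_\Sigma/512\}.$$
In the game $G_y$, arm $y$ leads to $+$ with probability $1/2+\rho$, and every other arm does so with probability $1/2$. The remaining probability goes to $-$. In the game $G_0$, all arms have probability $1/2$.

**Rewards.** All players receive reward $1$ at $+$ in each of the last $H_2$ steps, and $0$ otherwise. Absorption happens by step $H_1+d+2\le H/2+1$. So the value of a policy in $G_y$ is
$$H_2/2+2\varepsilon\Pr(\text{arm }y\text{ is played}).$$
The value minus $H_2/2$ is a potential with range $2\varepsilon$.

**Equilibria.** A pure policy plays a single arm, and this arm is the same in all the games. Suppose it is not $y=(x,z)$. By Lemma A.1, some player can change the label at $x$ to $z$. The same player can set the parity at every earlier node and so steer to $x$. She gains $2\varepsilon$ in $G_y$. Hence every pure $\varepsilon$-Nash equilibrium of $G_y$ plays $y$.

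**Information.** Let $\mathbb P_y$ be the law of the interaction in $G_y$, and let $K_y$ count the episodes in which $y$ is played. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_y)=-\tfrac12\log(1-4\rho^2)\,\mathbb E_0K_y\le4\rho^2\,\mathbb E_0K_y .$$
Let $\hat y$ be the arm of the output policy. By Pinsker's inequality, Jensen's inequality and $\sum_yK_y=K$,
$$\frac23\le\frac1N\sum_y\mathbb P_y(\hat y=y)\le\frac1N+\sqrt{\frac{2\rho^2K}N}.$$
Since $N\ge6$, we get $K\ge N/(8\rho^2)=NH_2^2/(32\varepsilon^2)$. The theorem follows from $H_2\ge H/3$. ∎

## B Proofs for Section 4

### B.1 Standard tools and conventions

**Fact B.1** (Zhang, Chen, Lee and Du, 2023, Theorem 2). *Consider an episodic MDP with $S$ states, $A$ actions, and nonnegative rewards whose total on every trajectory is at most $H$. Let $v^\star$ be its optimal value. The MVP algorithm plays deterministic Markov policies, and its expected regret over $K$ episodes is $O(\sqrt{SAH^2Kv^\star}\log^5(SAHK))$.*

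**Lemma B.2.** *Test and Reach can be implemented with the stated costs and failure probability $O(e^{-\iota})$.*

*Proof.* The MDP $\mathcal M_i$ has at most $2A_i$ actions per node.

For Test, use $v^\star\le H$. After $\widetilde O(H^3SA_i/\alpha^2)$ episodes, a uniformly random iterate of MVP is $\alpha/4$-optimal with probability at least $1/2$, by Markov's inequality. Generate $O(\iota)$ independent candidates. Estimate their values and $V_i^\sigma$ to accuracy $\alpha/4$. Return the empirically best candidate and its estimated gain.

For Reach, give reward $H$ at the first visit to $D$, and treat the rest of the episode as one extra absorbing state. Suppose the best hitting probability $q$ exceeds $\eta$, so that $v^\star=Hq>H\eta$. After $\widetilde O(HSA_i/\eta)$ episodes the expected average regret is at most $v^\star/4$. A random iterate then has hitting probability at least $\eta/2$, with probability at least $1/2$.

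Generate $O(\iota)$ such candidates and run each $O(\iota/\eta)$ times. Return one with hitting frequency at least $\eta/4$ if there is one, and issue the certificate otherwise. Chernoff bounds give both guarantees. ∎

**Fact B.3** (Bernstein's inequality with Maurer and Pontil, 2009, Theorems 4 and 10). *Take $n\ge2$ independent copies of a variable in $[0,H]$ with mean $y$ and variance $v$. From their sample mean $\hat y$ and sample variance $\hat v$, form*
$$\ell=\hat y-\sqrt{2\hat v\iota/n}-\frac{7H\iota}{3(n-1)}.$$
*With probability $1-O(e^{-\iota})$, we have $0\le y-\ell\le O(\sqrt{v\iota/n}+H\iota/n)$.*

These are the lower confidence bounds used for $W_i$. Since $\ell\le\hat y$, we always have $0\le W_i\le H-h+1$ at step $h$.

**Lemma B.4 (The lists are long enough).** *For each list, with probability $1-e^{-\iota}$, the samples requested in the definition of $W_i$ are always available.*

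*Proof.* Let $Y_k$ indicate that the $k$-th run which updates the counter visits the node or pair in question. Let $Y_k'$ indicate that the corresponding run for the list does so. We may regard the latter run as generated immediately after the former, even if it is revealed later. Given the past, $Y_k$ and $Y'_k$ are independent Bernoulli variables with the same mean.

Since $e^{0.4}-1\le1-e^{-1}$, the process $\exp\sum_k(0.4Y_k-Y_k')$ is a supermartingale. By Ville's inequality, with probability $1-e^{-\iota}$ we have $\sum_kY'_k\ge0.4\sum_kY_k-\iota$ at all times. The right side is at least $\frac14\sum_kY_k$ once $\sum_kY_k\ge7\iota$. Both thresholds $4n_0$ and $\tau$ exceed $7\iota$. ∎

If $n(x)$ samples are requested at each $x\in X_0$, a Chernoff bound shows that with high probability they are collected within
$$O\Big(H\max_{x:\,n(x)>0}\frac{n(x)+\iota}{d^\mu(x)}\Big)\ \text{ episodes.} \tag{2}$$

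**Failure convention.** Each high-probability statement in the analysis fails with probability at most $e^{-\iota}$ times a polynomial in $m,A_{\max},S,\Gamma,\iota$. For the analysis, we *kill* the run at the first failure. Expectations refer to the killed run, and quantities that it does not reach count as zero.

Lemmas B.6 and B.7 show that the killed run invokes only polynomially many such statements. For a large enough constant in $\iota$, the run is therefore killed with probability at most $p^2/8$. Also, any one iteration of Ascend is killed with conditional probability at most $\gamma/H$.

### B.2 Progress of the potential

**Lemma B.5 (Role of $F_i$).**

(a) *Every pure policy $\nu$ of $\mathcal M_i$ satisfies $\Phi(\nu)-\Phi(\sigma)\ge V_i^\nu-V_i^\sigma-2\gamma$.*

(b) *If $x\in F_i$, and the pure policies $\pi,\pi'$ differ only in player $i$, then $d^\pi(x)=d^{\pi'}(x)$.*

*Proof.* (a) Replace $\sigma$ by $\nu$ one node at a time, in order of increasing step. When we reach $x$, the earlier steps follow $\nu$ and the later steps follow $\sigma$. If a single player $j$ now changes the joint action at $x$ from $a$ to $a'$, then $\Phi-V_i$ changes by
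$$d^\nu(x)\big[(Q_j^\sigma-Q_i^\sigma)(x,a')-(Q_j^\sigma-Q_i^\sigma)(x,a)\big].$$
If $\nu(x)\in N_i(\sigma(x))$, only player $i$ moves, and the change is zero.

Otherwise $x\notin F_i$ and $\nu(x)\in N_i(o)$. Walk back from $\sigma(x)$ to $o$, and then let player $i$ move. The total change is $d^\nu(x)\kappa_i(x)$, where $|\kappa_i(x)|\le2\gamma/H$. Now sum over $x$ and use $\sum_xd^\nu(x)=H$.

(b) We use the four-cycle identity of Monderer and Shapley (1996). Suppose $d^\pi(x)\ne d^{\pi'}(x)$, and take any $l$ with $j_l\ne i$. Consider the four policies that follow $\pi$ or $\pi'$ before the step of $x$, play $a^{l-1}$ or $a^l$ at $x$, and follow $\sigma$ elsewhere. For any player $j$, the alternating sum of $V_j$ over these policies is
$$\big(d^\pi(x)-d^{\pi'}(x)\big)\big(Q_j^\sigma(x,a^{l-1})-Q_j^\sigma(x,a^l)\big).$$
For both $j=i$ and $j=j_l$, this equals the alternating sum of $\Phi$. So the $l$-th term of $\kappa_i(x)$ vanishes. The terms with $j_l=i$ vanish too. Thus $\kappa_i(x)=0$, which gives $x\notin F_i$. ∎

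**Lemma B.6 (Progress).** *There are at most $J$ adoptions after the initial one, and at most $L$ rounds. In each round, after Ascend,*
$$\mathbb E\sum_iA_ig_i\le8\gamma A_\Sigma. \tag{3}$$

*Proof.* We show by induction that every adoption raises $\Phi(\sigma)$ by more than $\gamma$. If this holds for the first $k-1$ adoptions, then $k\le J$. Each adoption adds at most one player who uses a non-default action somewhere. So the $k$-th adopted policy $\mu$ has at most $J$ such players.

Reset these players on $X_0^c$ one at a time. By the coupling fact and (1), each reset changes that player's value, and hence $\Phi$, by at most $\gamma/J$. With Lemma B.5(a), an adoption after $\mathrm{Test}(i,\alpha)$ therefore gains at least $\hat g_i-\alpha-3\gamma$.

In Ascend this exceeds $\gamma$. In Move it exceeds $\delta-3\gamma\ge\delta/2>\gamma$, because $\gamma\le\delta/20$. This completes the induction and bounds the number of rounds.

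An iteration of Ascend that draws $i$ and is not killed raises $\Phi(\sigma)$ by at least $g_i-6\gamma$, whether or not it adopts. Count the increase in a killed iteration as zero. The expected increase is then at least $\mathbb E\sum_iA_ig_i/A_\Sigma-7\gamma$. If the loop ran for $J$ iterations, the total increase would be at most $\Phi_{\max}\le J\gamma$. Averaging over the uniform index $t$ gives (3). ∎

### B.3 Properties of the tables

**Lemma B.7 (Coverage).** *After the Estimate step, every policy $\nu$ of every $\mathcal M_i$ satisfies*
$$\Pr_\nu(\text{hit }D)\le\eta,\qquad \mathbb E_\nu\sum_{h=1}^Hu_i(x_h,a_h)\le\delta. \tag{4}$$
*All calls to Cover and Update together use*
$$\widetilde O\Big(\frac{H^3SA_\Sigma}{\delta^2}+\frac{LH^2SA_\Sigma}\delta+\frac{H^7SA_\Sigma}\delta+S^2A_{\max}\Gamma^{O(1)}\Big)\ \text{ episodes.}$$

*Proof.* The set $D$ only shrinks, so the certificates from Reach stay valid during the round. The second bound in (4) follows from Lemma C.1(b).

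Each policy appended to $\Psi$ hits the current $D$ with probability at least $\eta/8$. At most $4n_0HS$ of these runs can hit $D$. A Chernoff bound gives
$$|\Psi|=O(n_0HS/\eta)=\widetilde O(H^6S/\delta).$$
The calls to Reach that return a policy thus cost $\widetilde O(S^2A_{\max}\Gamma^{O(1)})$. There is one other call per player and round, and these cost $\widetilde O(LH^2SA_\Sigma/\delta)$ in total.

Now fix one table of player $i$. Its coarse lists cost at most $HA_i|\Psi|=\widetilde O(H^7SA_i/\delta)$ episodes. Suppose the table lives through $r$ calls of Q-learning, with $K$ episodes in total. Summing a harmonic series for each pair shows that the total reward collected is at most $HSA_i(1+\tau+\tau\log K)$.

The optimistic value exceeds $\delta$ in each of these episodes. By Lemma C.1(a),
$$\delta K\le O\big((HSA_i\tau+rH^2SA_i\iota)\log(2K)\big).$$
Hence $K=\widetilde O(H^3SA_i/\delta^2+rH^2SA_i/\delta)$. The second runs double this count.

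Finally, each player has one initial table, at most $L$ further tables are created in all, and each player makes one call per round. Summing gives the claim. ∎

**Lemma B.8 (Validity under reuse).** *With high probability, the following hold for every round and every player.*

(a) $0\le W_i\le V_i^+$.

(b) *For $x\in X_0$, we have $\mathcal T_iW_i(x,\sigma(x))-W_i(x)\le\gamma/H$.*

(c) *For $x\notin F_i\cup D$ and $a\in N_i(o)$, we have $\mathcal T_iW_i(x,a)-W_i(x)\le\beta\,\mathbb VW_i(x,a)+u_i(x,a)$.*

*Proof.* We first show that Fact B.3 applies to every confidence bound. Fix a player $i$ and an index $n\le L$, and consider her $n$-th table. Realize each of its lists as a prefix of an infinite i.i.d. sequence of samples from the corresponding pair. Call these sequences the *tapes*. Give every other random choice, subroutine call and requested sample its own independent seed. Thus the outcome of a probe does not depend on which episode serves it.

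Define a *shadow run* that follows the algorithm until this table is created. From then on it omits the episodes that fill her lists, the computation of $W_i$, and her part in Screen and Move. Everything else is unchanged, including Ascend, Cover and the episodes that update $c_i$. The shadow run never reads the tapes.

Move selects the least successful suspect, so omitting an unselected player does not change the selection. By induction on rounds, as long as the table is in use, the data
$$(\sigma,\ X_0,\ F_i,\ D,\ c_i)$$
from which $W_i$ is computed are the same in both runs. This includes the round in which $i$ is selected.

Fix a round and condition on these data in the shadow run, defined arbitrarily if it does not reach that round. They are independent of the tapes and of the seeds of that round's shared samples. Compute $W_i$ from these data, the tapes and the shared samples. All sample sizes are now fixed. Moreover, $W_i$ at step $h+1$ depends only on samples at steps after $h$. The samples at step $h$ are therefore i.i.d. given that function, and Fact B.3 applies.

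By Lemma B.4, this computation agrees with the real one whenever the table is in use. Take a union bound over players, tables, rounds, nodes and actions.

All actions used in the definition of $W_i$ belong to $\mathcal M_i$, so backward induction gives (a). The number of shared samples gives (b).

For (c), the coarse bound has error $O(H\sqrt{\iota/n_0})\le1/H$. This proves (c) when $u_i(x,a)=1/H$. Otherwise $c_i(x,a)\ge\tau$. By the AM–GM inequality and $H\le1/\beta$, the fine bound then has error at most
$$\beta\,\mathbb VW_i(x,a)+O\Big(\frac{\iota}{\beta\,c_i(x,a)}\Big)\le\beta\,\mathbb VW_i(x,a)+\frac\tau{c_i(x,a)}. \qquad ∎$$

### B.4 Properties of the screening

**Lemma B.9 (Few suspects).** *The sum of $A_i$ over all suspects in all rounds has expectation $O(\iota A_\Sigma)$.*

*Proof.* Fix a round, a player $i$ and a step $h$. Following $\sigma$ up to step $h$ and then playing optimally is a policy of $\mathcal M_i$. Hence
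$$\mathbb E_\sigma[V_i^+(x_h)-V_i^\sigma(x_h)]\le g_i.$$
By (1) and the coupling fact, $\sigma$ hits $X_0^c$ with probability at most $\gamma/H^2$. So $d^\sigma(X_0^c)\le\gamma/H$. Telescoping and Lemma B.8(b) give
$$\mathbb E_\sigma[V_i^\sigma(x_h)-W_i(x_h)]=\mathbb E_\sigma\sum_{h'\ge h}\big[\mathcal T_iW_i(x_{h'},\sigma(x_{h'}))-W_i(x_{h'})\big]\le\gamma+Hd^\sigma(X_0^c)\le2\gamma.$$
Changing the law of $x_h$ from that under $\sigma$ to that under $\mu$ costs at most another $\gamma$. Therefore
$$\mathbb E_\mu[V_i^+(x_h)-W_i(x_h)]\le g_i+3\gamma.$$

By Lemma B.8(a), the function $V_i^+-W_i$ is nonnegative and at least $e_i$. Markov's inequality at each step gives
$$d^\mu(\{x:e_i(x)>\eta\})\le H(g_i+3\gamma)/\eta.$$
A suspect has either a probe at a node with $e_i(x)>\eta$, or $g_i>3\delta$. Since $\omega(x)\le3\iota d^\mu(x)/\beta$, the conditional probability that $i$ is a suspect is at most
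$$\frac{3\iota H(g_i+3\gamma)}{\beta\eta}+\frac{g_i}{3\delta}=O\Big(\frac{\iota H^4(g_i+\gamma)}{\delta^2}\Big).$$
Multiply by $A_i$, sum over players and rounds, and apply (3). The result is $O(\iota LH^4\gamma A_\Sigma/\delta^2)=O(\iota A_\Sigma)$. ∎

**Lemma B.10 (The reset set is rarely visited).** *With high probability, at termination $d^\mu(U)\le2\beta$, and $W_i(x_1)\le V_i^\sigma+5\delta$ for all $i$.*

*Proof.* In each round, the set
$$B=\{x\in X_1:\ e_i(x)>3\eta\text{ for some }i\text{ with }g_i>3\delta\}$$
is determined before the probes are drawn. Choose one witnessing player for each $x\in B$.

Suppose $d^\mu(B)>\beta$. Since $\omega(x)\ge\min\{1,\iota d^\mu(x)/\beta\}$, some witnessing pair is probed with probability at least $1-e^{-\iota}$. Its player becomes a suspect, her test gives $\hat g_i>2\delta$, and the loop continues. Hence $d^\mu(B)\le\beta$ in the last round.

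Every $i\in I$ has $g_i>3\delta$, and $\hat e_i(x)>4\eta$ implies $e_i(x)>3\eta$. So $U\subseteq X_1^c\cup B$, and (1) gives the first claim.

If $W_i(x_1)>V_i^\sigma+5\delta$, then $i$ is a suspect, and $g_i>5\delta$ by Lemma B.8(a). Again the loop would continue. ∎

### B.5 Proof of Theorem 2: correctness

Let $\pi=\sigma^U$ be the output. Since $X_0^c\subseteq U$, the policies $\mu,\sigma,\pi$ agree outside $U$. By Lemma B.10, each hits $U$ with probability at most $2\beta$. Hence
$$V_i^\pi\ge V_i^\sigma-2\delta,\qquad d^\pi(U)\le2\beta H=2\eta. \tag{5}$$

Fix a player $i$, and let $\nu$ be obtained from $\pi$ by a pure deviation of $i$. Let $\nu'$ follow $\sigma$ on $U\cap F_i$ and $\nu$ elsewhere. By Lemma B.5(b), $d^\nu(U\cap F_i)=d^\pi(U\cap F_i)\le2\eta$. The coupling fact gives
$$V_i^\nu\le V_i^{\nu'}+2\delta. \tag{6}$$

There are three kinds of nodes.

1. Outside $U$, we have $\nu'(x)\in N_i(\sigma(x))$.
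2. On $U\cap F_i\subseteq X_0$, we have $\nu'(x)=\sigma(x)$.
3. On $U\setminus F_i$, we have $\nu'(x)\in N_i(o)$.

So $\nu'$ is a policy of $\mathcal M_i$. If $i\notin I$, then $V_i^{\nu'}\le V_i^\sigma+g_i\le V_i^\sigma+5\delta$.

Now let $i\in I$. Write $W=W_i$ and $\Delta(x)=\mathcal T_iW(x,\nu'(x))-W(x)$. On the three kinds of nodes we use the final probes, Lemma B.8(b) and Lemma B.8(c), respectively. They give
$$\Delta(x)\le5\eta+\beta\,\mathbb VW(x,\nu'(x))+u_i(x,\nu'(x))\qquad\text{for }x\notin D. \tag{7}$$

Run $\nu'$, and let $t$ be the first step with $x_t\in D$, or $t=H+1$ if there is none. All sums below are over $h<t$, with terms evaluated at $(x_h,\nu'(x_h))$. Let $\Delta^+$ and $\Delta^-$ be the positive and negative parts of $\Delta$, and put $E=\mathbb E\sum\Delta^+$. Telescoping gives
$$\mathbb E\sum\Delta=\mathbb E\sum r_i+\mathbb EW(x_t)-W(x_1). \tag{8}$$

In particular, $\mathbb E\sum(r_i+\Delta^-)=E+W(x_1)-\mathbb EW(x_t)\le E+H$. Also $W-PW=r_i-\Delta\le r_i+\Delta^-$. Telescoping $W^2$ therefore gives
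$$\mathbb E\sum\mathbb VW=\mathbb EW(x_t)^2-W(x_1)^2+\mathbb E\sum\big(W^2-(PW)^2\big)\le H^2+2H(E+H).$$
Combining this with (7) and (4),
$$E\le5\delta+\beta(3H^2+2HE)+\delta\le9\delta+E/10,$$
so $E\le10\delta$.

By (4), the rewards from step $t$ onward have expectation at most $H\eta=\delta$. Then (8), $W\ge0$ and Lemma B.10 give
$$V_i^{\nu'}\le W(x_1)+E+\delta\le V_i^\sigma+16\delta .$$
In both cases, (5) and (6) yield $V_i^\nu-V_i^\pi\le20\delta=\varepsilon$.

### B.6 Proof of Theorem 2: number of episodes

Lemma B.7 accounts for Cover and Update. We bound the remaining expected costs.

- **Adopt, Ascend and the shared samples.** There are at most $J+1$ calls to Adopt, and at most $LJ$ tests in Ascend. Each path defining $\kappa_i$ has length at most $J$, and one rollout gives the returns of all players. So each adoption or round requests $\widetilde O(\Gamma^{O(1)})$ samples per node. By (2) and $1/\theta_0=O(S\Gamma^{O(1)})$, the total is $\widetilde O(SA_{\max}\Gamma^{O(1)})$.

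- **Probes in Screen.** By Bernstein's inequality, the number of requests at $x$ is $O(n_1(\omega(x)A_\Sigma+\iota A_{\max}))$ with high probability. By (1) and (2), all rounds together cost
$$\widetilde O\Big(LHn_1\Big(\frac{A_\Sigma}\beta+\frac{A_{\max}}{\theta_1}\Big)\Big)=\widetilde O\Big(\frac{LH^7A_\Sigma}{\delta^3}+SA_{\max}\Gamma^{O(1)}\Big).$$

- **Tests in Move and Finish.** By Lemma B.9, these cost $\widetilde O(H^3SA_\Sigma/\delta^2)$.

- **Probes in Finish.** Every $i\in I$ has $g_i>3\delta$ in the last round. Summing (3) over all rounds gives $\mathbb E\sum_{i\in I}A_i\le3L\gamma A_\Sigma/\delta=3\delta A_\Sigma/H^5$. By (2), each unit of this sum costs $\widetilde O(Hn_1/\theta_1)=\widetilde O(H^8S/\delta^3)$. The total is $\widetilde O(H^3SA_\Sigma/\delta^2)$.

Since $L=O(\Phi_{\max}/\varepsilon)$, the killed run uses at most $K_0$ episodes in expectation, for a known $K_0$ of the order stated in Theorem 2.

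**Restart rule.** Abort an attempt after $4K_0$ episodes, and make at most $R=\lceil\log_2(2/p)\rceil$ independent attempts. By Markov's inequality, an attempt gives no output with probability at most $1/4+p^2/8\le1/2$. So all attempts give no output with probability at most $p/2$. Some attempt has a failure with probability at most $Rp^2/8\le p/2$. Outside these two events, the first output is a pure $\varepsilon$-Nash equilibrium. ∎

## C Exploration with Decreasing Rewards

The following lemma bounds optimistic values by a constant multiple of the reward actually collected. Its additive term grows only logarithmically in the number of episodes.

**Lemma C.1.** *Consider an MDP with horizon $H$, $S$ states and at most $A$ actions per node. Let the rewards $u^k(x,a)\in[0,1/H]$ be known before episode $k$, determined by the past, and pointwise nonincreasing in $k$. Let $R^k$ be the optimal value function for $u^k$. There is an algorithm that plays deterministic policies and maintains functions $v^k$ such that, for every $K$:*

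(a) *On every sample path,*
$$\sum_{k\le K}v^k(x_1)\le9\sum_{k\le K}\sum_{h=1}^Hu^k(x_h^k,a_h^k)+O\big(H^2SA\,\iota\log(2K)\big).$$

(b) *With probability at least $1-HSAKe^{-\iota}$, we have $v^k\ge R^k$ for all $k\le K$.*

*Proof.* Initialize $q(x,a)=2$. Put $v(x)=\max_aq(x,a)$, with $v=0$ at step $H+1$, and play greedily. A superscript $k$ denotes the value at the start of episode $k$.

Divide the visits to each pair into stages. The first stage has length $H$, and a stage of length $n$ is followed by one of length $\lfloor(1+1/H)n\rfloor$. Suppose a stage of $(x,a)$ ends, with visits in episodes $k_1,\dots,k_n$ and next nodes $x'_1,\dots,x'_n$. Set
$$q(x,a)\leftarrow\frac1n\Big(9\iota+\sum_{l=1}^n\big[3u^{k_l}(x,a)+v^{k_l}(x_l')\big]\Big).$$

(a) Each pair has $O(H\log(2K))$ stages, since consecutive lengths grow by a factor of at least $1+1/(2H)$. Consider the sum of $q^k(x,a)$ over the visits to the pair. The first stage contributes at most $2H$. Each later stage contributes at most $1+1/H$ times the expression in parentheses for the preceding stage. Summing over the pairs at step $h$,
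$$\sum_kv^k(x_h^k)\le\Big(1+\frac1H\Big)\sum_k\big[3u^k(x_h^k,a_h^k)+v^k(x_{h+1}^k)\big]+O\big(HSA\,\iota\log(2K)\big).$$
Iterate over $h$, and use $3(1+1/H)^H\le9$.

(b) Let $\psi(y)=y+y^2$. On $[0,1]$ it is increasing, $3$-Lipschitz and at most $2$. Fix a pair and one of its stages. Put $Y_l=R^{k_l}(x_l')\in[0,1]$, and let $y_l=PR^{k_l}(x,a)$ be its conditional mean.

The variables $z_l=(1+2y_l)(Y_l-y_l)/9$ are martingale differences with $|z_l|\le1/3$, and
$$\psi(Y_l)-\psi(y_l)=(1+2y_l)(Y_l-y_l)+(Y_l-y_l)^2\ge9(z_l+z_l^2).$$
Since $e^{-z-z^2}\le1-z$ for $|z|\le1/3$, the process $\exp(-\sum_l(z_l+z_l^2))$ is a supermartingale. So, except with probability $e^{-\iota}$, if the stage is completed then
$$9\iota+\sum_l\psi(Y_l)\ge\sum_l\psi(y_l). \tag{9}$$

Assume (9) for all pairs and for the first $K$ stages of each. We show by induction on $k$ that $q^k\ge\psi(u^k+PR^k)$, which implies $v^k\ge\psi(R^k)\ge R^k$.

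The claim holds initially because $u^1+PR^1\le1$. It is preserved between updates because $u^k$ and $R^k$ are nonincreasing. At an update, the induction hypothesis and (9) show that the new value is at least
$$\frac1n\sum_l\big[3u^{k_l}(x,a)+\psi(y_l)\big]\ge\frac1n\sum_l\psi\big(u^{k_l}(x,a)+y_l\big)\ge\psi\big(u^k(x,a)+PR^k(x,a)\big)$$
for every $k\ge k_n$. This completes the induction. ∎
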